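\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\zz}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}[1]{\frac{\mathrm{d}}{\mathrm{d}#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}

\title{Polynomial landing flows on compact algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
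\maketitle

\begin{abstract}
The landing flow on the Stiefel manifold follows the sum of two orthogonal polynomial terms: a Riemannian gradient of the objective and the gradient of a nondegenerate penalty. We determine the closed submanifolds of Euclidean space that carry a flow of this form converging to the set of critical points from almost every initial point, for every coercive objective with locally Lipschitz gradient and every weight of the penalty. They are exactly the compact algebraic manifolds. The penalty is obtained from the equations, one feasible point and a sufficiently large exponent. On bounded sets of initial points, the Euler scheme with a small constant step converges as well. For compact algebraic sets with singularities, a related polynomial flow converges from almost every initial point to feasible points that satisfy an approximate KKT condition. Finally, we show that the exceptional null set can be made independent of the objective on every orbit of a compact group of orthogonal matrices, and that this is impossible on certain knotted tori.
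\end{abstract}

\section{Introduction}
We are interested in the problem
\begin{equation}\label{prob}
\begin{array}{cl}
\min\limits_{x\in\R^d}&f(x)\\
\mathrm{s.\,t.}&h(x)=0,
\end{array}
\end{equation}
where $f$ has a locally Lipschitz gradient and $h:\R^d\to\R^m$ is a polynomial map. The feasible set
\[
\M:=\{x\in\R^d:h(x)=0\}
\]
is an \emph{algebraic set}. Stiefel, Grassmann and flag manifolds and compact matrix groups are of this kind. So are sets that may have singularities, such as the unit-norm tight frames or the orthogonal convolution kernels with a given support. Riemannian methods \citep{AMS08} require $\M$ to be smooth and return to it at every step.

For $h(X)=X\zz X-I_p$, \citet{AP22} (square case) and \citet{GVAA22} proposed to follow instead the \emph{landing flow}
\begin{equation}\label{eq:stiefel}
\dot X=-\big(\nabla f(X)X\zz-X\nabla f(X)\zz\big)X-\lambda X(X\zz X-I_p).
\end{equation}
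Its field is a polynomial in $X$ and $\nabla f(X)$, and its two terms are orthogonal. \citet{GVAA22} proved convergence to the set of critical points for every $f$, every $\lambda>0$ and every initial matrix of full rank. They left open the question of a discrete-time counterpart, which \citet{AVGA24} addressed in a neighborhood of the Stiefel manifold.

For general constraints, flows with a tangent and a normal term go back at least to \citet{Yam80}; see \citet{GF26} for their history. The recent analyses of \citet{STMM23}, \citet{VAGA24} and \citet{GF26} assume that $\D h$ has full rank in the region that the method visits, and the constraint dissolving functions of \citet{XLT24} are exact near $\M$. The closest global result is due to \citet{KK17}, whose field needs no inverse. It assumes that the penalty has no infeasible critical point. This cannot hold for a coercive penalty of a compact manifold other than a point, since such a manifold is not contractible. Worse, $\norm{h}^2$ may have infeasible local minimizers, which trap open sets of initial points. One may therefore suspect that the global behavior of~\eqref{eq:stiefel} is peculiar to orthogonality constraints.

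In this paper, we show that it is not, and we find its limits. The main result (Theorem~\ref{thm:main}) is the following characterization, whose terms are defined in \S\ref{sec:notation} and \S\ref{sec:landing}.
\begin{quote}
\emph{A closed submanifold carries a polynomial landing flow that converges from almost every initial point, for all coercive $f$ and all $\lambda>0$, if and only if it is a compact algebraic manifold.}
\end{quote}
The existence part rests on a fact about arbitrary algebraic sets (Theorem~\ref{thm:penalty}): if $h(a)=0$ and $k$ is large, then all the infeasible critical points of $\norm{h(x)}^2(1+\norm{x-a}^2)^k$ are strict saddles. It yields convergence in continuous and in discrete time on compact algebraic manifolds (Theorem~\ref{thm:manifold}), and a flow for compact sets with singularities (Theorem~\ref{thm:singular}). The construction uses one feasible point, and we do not estimate $k$. The results thus concern the ability of one fixed field to recover from arbitrarily large errors, not the complexity of finding a feasible point.

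In these theorems, the null set of bad initial points may depend on $f$ and $\lambda$, whereas for~\eqref{eq:stiefel} it does not. We recover this stronger property on all orbits of compact groups of orthogonal matrices (Theorem~\ref{thm:orbit}), and we prove that it has a topological obstruction in general (Theorem~\ref{thm:knot}).

The paper proceeds as follows. We fix the notation in \S\ref{sec:notation} and define the flows in \S\ref{sec:landing}. Their two terms are constructed in \S\ref{sec:construction}, and convergence is proved in \S\ref{sec:convergence}. Noncompact manifolds are treated in \S\ref{sec:noncompact}, and the dependence of the exceptional set on $f$ in \S\ref{sec:uniform}. We conclude in \S\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}
The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$. Spaces of matrices are identified with $\R^d$ through the Frobenius inner product. The derivative, gradient and Hessian are written $\D$, $\nabla$ and $\nabla^2$. The words \emph{null} and \emph{almost every} refer to the Lebesgue measure. A function is \emph{coercive} if it tends to $+\infty$ with $\norm{x}$. A critical point is a \emph{strict saddle} if the Hessian there has a negative eigenvalue. The letters $c$ and $C$ stand for positive constants that may change from line to line.

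Throughout, $\emptyset\neq\M\neq\R^d$. Submanifolds are smooth, embedded and without boundary, and their components may have different dimensions. We call $\M$ an \emph{algebraic manifold} if it is a submanifold and there is a polynomial map $h$ such that
\begin{equation}\label{eq:regular}
\M=h^{-1}(0)\quad\text{and}\quad \mathrm{T}_x\M=\ker\D h(x)\ \text{ for all }x\in\M.
\end{equation}
The equations may be redundant, so every nonsingular real algebraic set qualifies. On a submanifold, $\grad f$ is the gradient for the Euclidean metric, $\cC:=\{x\in\M:\grad f(x)=0\}$, and $\pi$ is the nearest-point projection, defined near $\M$.

We use the following standard facts; see \citet{BCR98}, \citet{vdD98} and, for the last one, \citet{AMA05}.
\begin{itemize}
\item[(F1)] A semialgebraic set has finitely many connected components. If it is compact, it can be triangulated and it is a deformation retract of arbitrarily small open neighborhoods. A polynomial has finitely many critical values.
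\item[(F2)] A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial.
\item[(F3)] If a semialgebraic subset of $\R^d\times\R$ contains points $(x,k)$ with $k$ arbitrarily large, then it contains a $C^1$ curve $k\mapsto(x(k),k)$, $k\geq k_0$.
\item[(F4)] (\L ojasiewicz inequality) Given a polynomial $P$, a compact set $K$ and $b\in\R$, there are $\theta\in(0,1)$ and $C$ such that $|P(x)-b|^\theta\leq C\norm{\nabla P(x)}$ for all $x\in K$ with $P(x)$ close enough to $b$.
\end{itemize}

\section{Landing flows on an algebraic set}\label{sec:landing}
We first isolate the structure of~\eqref{eq:stiefel}.

\begin{defn}\label{def:pair}
A \emph{landing pair} for a closed submanifold $\M$ consists of a smooth function $\cN\geq0$ and a smooth field $T$ of symmetric positive-semidefinite matrices, both defined on $\R^d$, such that
\begin{itemize}
\item[(i)] $\cN^{-1}(0)=\M$, and $\nabla^2\cN$ is positive definite on the normal spaces of $\M$;
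\item[(ii)] $T(x)\nabla\cN(x)=0$ for all $x\in\R^d$;
\item[(iii)] $\range T(x)=\mathrm{T}_x\M$ for all $x\in\M$.
\end{itemize}
The pair is \emph{polynomial} if $\cN$ and the entries of $T$ are polynomials. Its \emph{landing system} is
\begin{equation}\label{eq:system}
\dot x=-\Lambda(x),\qquad \Lambda(x):=T(x)\nabla f(x)+\lambda\nabla\cN(x).
\end{equation}
The pair is \emph{almost globally convergent} if, for every coercive $f$ with locally Lipschitz gradient and every $\lambda>0$, the solution from almost every initial point is bounded and has all its $\omega$-limit points in $\cC$.
\end{defn}

By (ii), the two terms of $\Lambda$ are orthogonal. By (iii), the restriction of $\Lambda$ to $\M$ is the Riemannian gradient of $f$ for the metric $\ip{\xi}{T(x)^{-1}\zeta}$ on $\mathrm{T}_x\M$. The flow~\eqref{eq:stiefel} comes from the polynomial pair
\[
\cN(X)=\tfrac14\norm{X\zz X-I_p}^2,\qquad T(X)[G]=(GX\zz-XG\zz)X .
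\]

Now let $\M=h^{-1}(0)$ be any algebraic set, and fix $a\in\M$. For a positive integer $k$, put
\begin{equation}\label{eq:penalty}
N:=\norm{h}^2,\qquad w(x):=1+\norm{x-a}^2,\qquad \cN_k:=Nw^k,\qquad g:=w\nabla N+kN\nabla w,
\end{equation}
so that $\nabla\cN_k=w^{k-1}g$. On a compact algebraic manifold, we will complete $\cN_k$ to a polynomial landing pair. When $\M$ has singularities, condition (iii) has no meaning, and we use the system
\begin{equation}\label{eq:reduced}
\dot x=-\big(\norm{g}^2\nabla f-\ip{g}{\nabla f}\,g\big)-\lambda Ng .
\end{equation}
Its two terms are again orthogonal and polynomial, with degrees that do not depend on $k$. Given $\nabla f$, $N$ and $\nabla N$, they cost $O(d)$ operations. Up to a change of time, the first term is the projection of $\nabla f$ on the level sets of a single penalty, as in the reduced method of \citet{STMM23}. Unlike $\Lambda$, the field in~\eqref{eq:reduced} vanishes on $\M$, so it is meant to be started outside $\M$.

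\section{Construction of the landing field}\label{sec:construction}
We call a polynomial $\cN\geq0$ an \emph{admissible penalty} for $\M$ if it is coercive, $\cN^{-1}(0)=\M$, and
\[
\cZ:=\{x\notin\M:\nabla\cN(x)=0\}
\]
consists of strict saddles. The set $\cZ$ is then compact, because $\cN$ has finitely many critical values.

\subsection{A penalty without infeasible local minimizers}
\citet{KS15} used the multiplier $w^k$ to make a \emph{positive} polynomial convex, and a large power of the distance to a target appears in the navigation functions of \citet{KR90}. Here $N$ has zeros, and $\cN_k$ is in general far from convex. What survives is the absence of infeasible local minimizers.

\begin{thm}[Admissible penalty]\label{thm:penalty}
Let $\M=h^{-1}(0)$ be an algebraic set and $a\in\M$. For all sufficiently large $k$, every critical point of $\cN_k$ outside $\M$ is a strict saddle. If $\M$ is compact, then $\cN_k$ is an admissible penalty for all sufficiently large $k$.
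\end{thm}
\begin{proof}
Outside $\M$, let $\ell:=\log N$ and $v:=\log w$, so that $\log\cN_k=\ell+kv$. The infeasible critical points that are not strict saddles are described by
\[
W:=\big\{(x,k):\ x\notin\M,\ \ \nabla\ell(x)+k\nabla v(x)=0,\ \ \nabla^2\ell(x)+k\nabla^2v(x)\succeq0\big\},
\]
where we let $k$ range over the positive reals. The derivatives of $\ell$ and $v$ are rational functions, so $W$ is semialgebraic.

Suppose that $k$ is unbounded on $W$, and take a curve $x(k)$, $k\geq k_0$, as in (F3). Differentiating $\nabla\ell+k\nabla v=0$ along it gives $(\nabla^2\ell+k\nabla^2v)x'=-\nabla v$. Therefore
\[
\dd{k}v(x(k))=-\ip{x'}{(\nabla^2\ell+k\nabla^2v)x'}\leq0,
\qquad
\dd{k}\ell(x(k))=-k\dd{k}v(x(k))\geq0 .
\]
The curve thus stays in the compact set $\{w\leq w(x(k_0)),\ N\geq N(x(k_0))\}$. This set does not meet $\M$, so $\nabla\ell$ is bounded on it. It does not contain $a$, the only zero of $\nabla v$, so $\norm{\nabla v}\geq c$ on it. This contradicts $k\norm{\nabla v}=\norm{\nabla\ell}$ for large $k$, and proves the first claim.

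If $\M$ is compact, (F2) bounds $1/N$ by a polynomial outside a ball containing $\M$. Hence $\cN_k$ is coercive for large $k$.
\end{proof}

\subsection{The tangent term}
\begin{prop}[Polynomial landing pair]\label{prop:tangent}
Let $\M$ be a compact algebraic manifold, let $h$ satisfy~\eqref{eq:regular}, and let $k$ be such that $\cN:=\cN_k$ is admissible. There is a polynomial matrix $S$ such that $(\cN,SS\zz)$ is a landing pair and
\begin{equation}\label{eq:S}
S\zz\nabla\cN=0\ \text{ on }\R^d,\qquad \norm{S}\leq C\norm{\nabla\cN}\ \text{ near }\cZ .
\end{equation}
\end{prop}
\begin{proof}
On $\M$ we have $\nabla^2\cN=2w^k\D h\zz\D h$, which gives condition (i). The polynomial vector fields $\xi$ that solve
\begin{equation}\label{eq:syzygy}
\ip{\xi}{\nabla\cN}=0
\end{equation}
form a module over the polynomial ring, which is finitely generated by Hilbert's basis theorem. Let the columns of $S_0$ generate it.

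Fix $x\in\M$. Differentiating~\eqref{eq:syzygy} gives $\nabla^2\cN(x)\xi(x)=0$, so $\range S_0(x)\subseteq\mathrm{T}_x\M$. Conversely, the Morse--Bott lemma provides smooth coordinates $(y,z)$ around $x$ in which $\cN=\norm{z}^2$. The fields $\partial/\partial y_i$ solve~\eqref{eq:syzygy} and span $\mathrm{T}_x\M$. Their Taylor series at $x$ are formal solutions of~\eqref{eq:syzygy}. The ring of formal power series is flat over the polynomial ring, so every formal solution is a combination of the columns of $S_0$ with power series coefficients \citep[Theorems 7.6 and 8.8]{Mat86}. Taking constant terms yields $\range S_0(x)=\mathrm{T}_x\M$.

Let $b_1,\dots,b_q$ be the nonzero critical values of $\cN$, and set $S:=\prod_i(\cN-b_i)\,S_0$. The factor is a nonzero constant on $\M$, and by (F4) it is $O(\norm{\nabla\cN})$ near $\cZ$.
\end{proof}

If $\D h$ has rank $m$ on $\M$, the tangent term can be given in closed form. Take $k$ even and set
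\begin{equation}\label{eq:explicit}
J:=w\,\D h+\tfrac k2\,h\nabla w\zz,\qquad T:=\det(JJ\zz)I_d-J\zz\adj(JJ\zz)J .
\end{equation}
This is a projector with its denominator cleared, as in \citet{KK17}. The number $\ip{\xi}{T\xi}$ is the Gram determinant of $\xi$ and the rows of $J$. By the Cauchy--Binet formula, $T=SS\zz$ with $S$ polynomial. Since $g=2J\zz h$, we have $Tg=0$ and, near $\cZ$,
\[
\norm{S}^2\leq C\det(JJ\zz)\leq C\norm{J\zz h}^2/\norm{h}^2\leq C\norm{\nabla\cN}^2 .
\]
As $J=w\,\D h$ on $\M$, this $S$ has all the properties in Proposition~\ref{prop:tangent}. Moreover, $J$ is a positive multiple of $\D(w^{k/2}h)$. Wherever $J$ has full rank, $T\nabla f$ is therefore the Riemannian gradient of $f$ on a level set of $w^{k/2}h$, for the metric $\ip{\cdot}{\cdot}/\det(JJ\zz)$. These level sets play the role of the generalized Stiefel manifolds of \citet{GVAA22}.

\section{Convergence of the landing flow}\label{sec:convergence}
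We first show that almost every solution approaches $\M$, and then we identify its limit points. In the whole section, $\nabla f$ is locally Lipschitz and $\lambda>0$. Coercivity of $f$ is not needed.

\subsection{Convergence to the feasible set}
A map $\Phi$ has \emph{strict derivative} $A$ at $x^*$ if the Lipschitz constant of $x\mapsto\Phi(x)-Ax$ on a ball around $x^*$ tends to $0$ with the radius. We call a fixed point \emph{unstable} if $\Phi$ has a strict derivative there with an eigenvalue of modulus greater than $1$. The next lemma is the usual center-stable manifold argument \citep[see, e.g.,][]{LPP19}. We give the proof because our fields are only Lipschitz.

\begin{lem}\label{lem:escape}
Let $U\subseteq\R^d$ be open and let $\Phi:U\to U$ be locally bi-Lipschitz. The points whose orbits converge to an unstable fixed point form a null set.
\end{lem}
\begin{proof}
Let $x^*$ be unstable, with strict derivative $A$. Split $\R^d=E_u\oplus E_c$ according to whether the eigenvalues of $A$ have modulus greater than $1$ or not. For some $\epsilon>0$, there are norms such that $|A\xi|\geq(1+3\epsilon)|\xi|$ on $E_u$ and $|A\xi|\leq(1+\epsilon)|\xi|$ on $E_c$. Give $\R^d$ the maximum of these norms, and let $B$ be an open ball around $x^*$ on which $\Phi-A$ is $\epsilon$-Lipschitz.

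For $x,y\in B$, write $\delta=x-y$ and $\delta'=\Phi(x)-\Phi(y)$. If $|\delta_u|\geq|\delta_c|$, then
\[
|\delta'_u|\geq(1+2\epsilon)|\delta_u|\geq|\delta'_c| .
\]
Hence two distinct points whose orbits stay in $B$ satisfy $|\delta_u|<|\delta_c|$. Such points lie on a Lipschitz graph over a subset of $E_c$, which is null.

Countably many of the balls $B$ cover the unstable fixed points. An orbit that converges to such a point eventually stays in one of these balls. Since preimages of null sets under $\Phi$ are null, the result follows.
\end{proof}

The following proposition covers~\eqref{eq:system}, with $\alpha=1$. It also covers~\eqref{eq:reduced}, with $\alpha=Nw^{1-k}$ and with the vectors $g_ie_j-g_je_i$, $i<j$, as the columns of $S$.

\begin{prop}[Convergence to $\M$]\label{prop:land}
Let $\cN$ be an admissible penalty for $\M$, let $S$ be a polynomial matrix that satisfies~\eqref{eq:S}, and let $\alpha\geq0$ be smooth and positive outside $\M$. The solutions of
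\begin{equation}\label{eq:general}
\dot x=-SS\zz\nabla f-\lambda\alpha\nabla\cN
\end{equation}
are unique, defined for all $t\geq0$ and bounded, and they satisfy $\int_0^\infty\alpha\norm{\nabla\cN}\,\mathrm{d}t<\infty$. For almost every initial point, $\cN(x(t))\to0$.
\end{prop}
\begin{proof}
The field is locally Lipschitz, and $\dd{t}\cN=-\lambda\alpha\norm{\nabla\cN}^2$. As $\cN$ is coercive, the solution is bounded and global, and $\cN$ decreases to a limit $b\geq0$. For large $t$, as long as $\cN>b$, (F4) gives
\[
-\dd{t}(\cN-b)^{1-\theta}=(1-\theta)\lambda\alpha\frac{\norm{\nabla\cN}^2}{(\cN-b)^{\theta}}\geq c\,\alpha\norm{\nabla\cN}.
\]
If $\cN$ reaches $b$, then $\alpha\nabla\cN=0$ from that time on. In both cases, the integral is finite.

Suppose that $b>0$. By LaSalle's principle, the $\omega$-limit set lies in $\cZ$. Near $\cZ$ we have $\norm{\dot x}\leq C\alpha\norm{\nabla\cN}$ by~\eqref{eq:S}. The solution thus has finite length and converges to some $x^*\in\cZ$.

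Since $S(x^*)=0$, the matrix $SS\zz$ vanishes to second order at $x^*$, and $SS\zz\nabla f$ has strict derivative $0$ there. By Gronwall's lemma and variation of constants, the time-one map of~\eqref{eq:general} is locally bi-Lipschitz and has strict derivative $\exp(-\lambda\alpha(x^*)\nabla^2\cN(x^*))$ at $x^*$. As $x^*$ is a strict saddle, it is an unstable fixed point. By Lemma~\ref{lem:escape}, the case $b>0$ occurs only for a null set of initial points.
\end{proof}

\subsection{Convergence on algebraic manifolds}
One Lyapunov function handles both continuous and discrete time.

\begin{lem}\label{lem:lyapunov}
Let $(\cN,T)$ be a landing pair for a compact submanifold $\M$. There are $\mu>0$ and a function $F$ with locally Lipschitz gradient such that, near $\M$, we have $F=f\circ\pi+\mu\cN$ and
\begin{equation}\label{eq:angle}
\ip{\nabla F}{\Lambda}\geq c\,\big(\norm{\nabla F}^2+\norm{\Lambda}^2\big).
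\end{equation}
Consequently, a solution of~\eqref{eq:system} that approaches $\M$ has all its $\omega$-limit points in $\cC$. For the pair of Proposition~\ref{prop:tangent}, $F$ can be taken coercive and equal to $\mu\cN$ near $\cZ$, and such that~\eqref{eq:angle} holds on every compact set, with $c$ depending on the set.
\end{lem}
\begin{proof}
Let $s:=\dist(x,\M)$ and $G:=\grad f(\pi(x))$. In a thin tubular neighborhood of $\M$,
\[
cs\leq\norm{\nabla\cN}\leq Cs,\qquad \nabla(f\circ\pi)=G+O(s\norm{G}),\qquad T\nabla f=T(\pi(x))G+O(s).
\]
Let $\chi$ be smooth, compactly supported in this neighborhood and equal to $1$ near $\M$. Set $F:=\chi\cdot(f\circ\pi)+\mu\cN$. Near $\M$, conditions (ii) and (iii) give
\[
\ip{\nabla F}{\Lambda}\geq c\norm{G}^2-Cs\norm{G}+c\mu s^2,
\]
with constants independent of $\mu$. For large $\mu$, this is at least $c(\norm{G}^2+s^2)$. Both $\nabla F$ and $\Lambda$ are $O(\norm{G}+s)$, so~\eqref{eq:angle} holds near $\M$. Along a solution that approaches $\M$, the Lipschitz function $t\mapsto\Lambda(x(t))$ is then square integrable, so it tends to $0$. The zeros of $\Lambda$ on $\M$ are the points of $\cC$.

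On the rest of the support of $\chi$, $\norm{\nabla\cN}$ is bounded below, so~\eqref{eq:angle} holds there after increasing $\mu$. Outside this support, which does not meet $\cZ$, we have $F=\mu\cN$ and $\ip{\nabla F}{\Lambda}=\mu\lambda\norm{\nabla\cN}^2$. For the pair of Proposition~\ref{prop:tangent}, \eqref{eq:S} gives $\norm{\Lambda}\leq C\norm{\nabla\cN}$ on every bounded part of that region. This proves the last claim.
\end{proof}

\begin{thm}[Convergence to the set of critical points]\label{thm:manifold}
Let $\M$ be a compact algebraic manifold, and let $\Lambda$ be defined by the pair of Proposition~\ref{prop:tangent}.
\begin{itemize}
\item[(i)] For almost every initial point, the solution of~\eqref{eq:system} approaches $\M$ exponentially fast, and its $\omega$-limit points belong to $\cC$.
\item[(ii)] For every $R>0$, there is $\eta_0>0$, depending also on the pair, $f$ and $\lambda$, with the following property. For each $\eta\in(0,\eta_0]$ and almost every $x_0$ with $\norm{x_0}\leq R$, the sequence
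\begin{equation}\label{eq:euler}
x_{j+1}=x_j-\eta\Lambda(x_j)
\end{equation}
is bounded and its accumulation points belong to $\cC$.
\item[(iii)] If $f$ is real analytic, then in (i) and (ii), for almost every initial point, the limit is a single point, at which the Riemannian Hessian of $f$ is positive semidefinite.
\item[(iv)] A local minimizer of $f$ on $\M$ that is isolated in $\cC$ is asymptotically stable for~\eqref{eq:system}, and for~\eqref{eq:euler} when $\eta$ is small.
\end{itemize}
\end{thm}
\begin{proof}
(i) Combine Proposition~\ref{prop:land} and Lemma~\ref{lem:lyapunov}. Near $\M$, we have $\dd{t}\cN=-\lambda\norm{\nabla\cN}^2\leq-c\cN$.

(ii) Let $U$ be a strict sublevel set of $F$ that contains the ball of radius $R$. Let $K$ be a closed ball that contains $\overline U$ in its interior. The maps $\nabla F$ and $\Lambda$ are Lipschitz on $K$. For small $\eta$, the map $\Phi(x):=x-\eta\Lambda(x)$ is thus bi-Lipschitz on $K$, and~\eqref{eq:angle} gives
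\begin{equation}\label{eq:descent}
F(\Phi(x))\leq F(x)-\tfrac12c\eta\big(\norm{\nabla F(x)}^2+\norm{\Lambda(x)}^2\big)\qquad\text{for all }x\in U.
\end{equation}
Hence $\Phi(U)\subseteq U$ and $\Lambda(x_j)\to0$, so every accumulation point lies in $\cC\cup\cZ$.

Inequality~\eqref{eq:descent} implies the strong descent conditions of \citet{AMA05}: we have $F(x_j)-F(x_{j+1})\geq c\norm{\nabla F(x_j)}\norm{x_{j+1}-x_j}$, and $F(x_{j+1})=F(x_j)$ only if $x_{j+1}=x_j$. Such a sequence converges as soon as it has an accumulation point near which $F$ is analytic. This is their Theorem~3.2, whose proof uses analyticity only near that point. Since $F=\mu\cN$ near $\cZ$, a sequence that accumulates at $x^*\in\cZ$ converges to $x^*$. The strict derivative of $\Phi$ at $x^*$ is $I_d-\eta\lambda\nabla^2\cN(x^*)$, so $x^*$ is unstable. By Lemma~\ref{lem:escape}, this happens only for a null set of $x_0$.

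(iii) By~\eqref{eq:regular}, $\M$ is an analytic submanifold, so $F$ is analytic near $\M$. The result just quoted gives a single limit $x^*\in\cC$ for~\eqref{eq:euler}. Its continuous-time version \citep[Theorem~2.2]{AMA05}, which applies by~\eqref{eq:angle}, does the same for~\eqref{eq:system}. The derivative $\D\Lambda(x^*)$ preserves $\mathrm{T}_{x^*}\M$, where it is the product of the positive-definite operator $T(x^*)$ and the Riemannian Hessian. If this Hessian has a negative eigenvalue, then so does $\D\Lambda(x^*)$. In that case $x^*$ is unstable for $\Phi$ and for the time-one map, and Lemma~\ref{lem:escape} applies.

(iv) Such a point is a strict local minimizer of $F$ and an isolated zero of $\Lambda$. By~\eqref{eq:angle} and~\eqref{eq:descent}, $F$ is a strict Lyapunov function around it.
\end{proof}

\subsection{Convergence on singular sets}
The next result needs no constraint qualification, on $\M$ or away from it.

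\begin{thm}[Compact algebraic sets]\label{thm:singular}
Let $\M=h^{-1}(0)$ be compact, and let $k$ be such that $\cN_k$ is admissible. For almost every initial point, the solution of~\eqref{eq:reduced} is bounded, and each of its $\omega$-limit points $x^*$ belongs to $\M$ and satisfies
\begin{equation}\label{eq:akkt}
\nabla f(x^*)=\lim_{j\to\infty}\beta_j\,\D h(x_j)\zz h(x_j)\qquad\text{for some }x_j\to x^*\text{ and }\beta_j\in\R .
\end{equation}
\end{thm}
\begin{proof}
Since $\M$ is null, Proposition~\ref{prop:land} allows us to assume that $x(0)\notin\M$ and $\cN_k(x(t))\to0$. The solution never meets $\M\cup\cZ$, which consists of equilibria, so $g\neq0$ along it. Define a new time by $\mathrm{d}\sigma=\norm{g}^2\mathrm{d}t$. Then $\dd{\sigma}\log\cN_k=-\lambda/w\geq-\lambda$. As $\log\cN_k\to-\infty$, the new time ranges over $[0,\infty)$.

Let $P(x)$ be the orthogonal projector onto $g(x)^\perp$. The system becomes
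\[
\frac{\mathrm{d}x}{\mathrm{d}\sigma}=-P\nabla f+\nu,
\qquad\text{where}\quad
\int_0^\infty\norm{\nu}\,\mathrm{d}\sigma=\lambda\int_0^\infty N\norm{g}\,\mathrm{d}t<\infty
\]
by Proposition~\ref{prop:land}. Since $\dd{\sigma}f=-\norm{P\nabla f}^2+\ip{\nabla f}{\nu}$ and the solution is bounded, $\int_0^\infty\norm{P\nabla f}^2\mathrm{d}\sigma$ is finite too.

Let $x(\sigma_j)\to x^*$ with $\sigma_j\to\infty$. Both integrals over $[\sigma_j,\sigma_j+1]$ tend to $0$, and so does the length of the corresponding arc. This arc therefore contains a point $x_j$ such that $x_j\to x^*$ and $P(x_j)\nabla f(x_j)\to0$. In other words, $\nabla f(x^*)$ is a limit of multiples of $g(x_j)$. By (F4), $N=o(\norm{\nabla N})$ near $\M$, so $\norm{g-w\nabla N}=o(\norm{g})$. We may thus replace $g$ by $w\nabla N=2w\,\D h\zz h$ in this limit.
\end{proof}

Condition~\eqref{eq:akkt} implies the approximate KKT condition of \citet{AHM11}. At a point near which $\M$ is a submanifold with tangent spaces $\ker\D h$, it says that $\grad f(x^*)=0$. At a singular point, it is weaker than the absence of feasible descent directions. For instance, it holds for every $f$ where two smooth branches of a plane curve cross transversally.

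\section{Noncompact manifolds}\label{sec:noncompact}
On a closed submanifold, the Riemannian gradient flow of a coercive function is bounded. A landing flow lacks this protection. Indeed, by condition (ii), adding a function of $\cN$ to $f$ does not change the flow, so an objective can use $\cN$ as a clock and steer the solution away.

\begin{prop}[Divergence]\label{prop:diverge}
Let $(\cN,T)$ be a landing pair, polynomial or not, for a closed submanifold $\M$ that has an unbounded component. There is a smooth function $f\geq\norm{x}^2/4$ such that, for every $\lambda>0$, the solutions of~\eqref{eq:system} from a nonempty open set of initial points tend to infinity, in finite or infinite time.
\end{prop}
\begin{proof}
Let $\gamma:[0,\infty)\to\M$ be a smooth curve with $\norm{\gamma(\tau)}\to\infty$, for instance a geodesic ray. Choose a smooth function $r:[0,\infty)\to(0,1]$ so small that the closed ball $B_\tau$ with center $\gamma(\tau)$ and radius $r(\tau)$ has two properties: $\nabla\cN\neq0$ on $B_\tau\setminus\M$, and
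\[
q_\tau(x):=\ip{x-\gamma(\tau)}{T(x)(x-\gamma(\tau))}>0\qquad\text{for }x\in\M\cap\partial B_\tau .
\]
This is possible by conditions (i) and (iii), because short chords of $\M$ are not normal to $\M$. By compactness on bounded intervals of $\tau$, there are positive continuous functions $\delta,c,C$ such that
\begin{align*}
q_\tau(x)-\tau\norm{\nabla\cN(x)}&\geq c(\tau)&&\text{if }x\in\partial B_\tau\text{ and }\cN(x)\leq\delta(\tau),\\
\norm{\nabla\cN(x)}^2&\leq C(\tau)\cN(x)&&\text{if }x\in B_\tau .
\end{align*}
We also require $\delta(\tau)<\max_{B_\tau}\cN$. Now choose a smooth function $\epsilon$ that decreases to $0$ fast enough to have
\[
0<\epsilon\leq\delta,\qquad -\frac{\epsilon'}{\epsilon}>\frac{\tau\,C\,(\norm{\gamma'}+|r'|)}{c}.
\]

On the open set $O:=\{0<\cN<\epsilon(0)\}$, define $\tau(x):=\epsilon^{-1}(\cN(x))$ and
\[
f_0(x):=\tfrac12\norm{x-\gamma(\tau(x))}^2+\tfrac12\norm{\gamma(\tau(x))}^2\geq\tfrac14\norm{x}^2 .
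\]
For $b\geq1$, let $\Omega_b:=\{x\in O:\tau(x)\geq b,\ x\in B_{\tau(x)}\}$. This set is closed in $\R^d$, since $\tau$ is bounded on its bounded subsets. It has nonempty interior, since $\cN$ takes the value $\epsilon(\tau)$ in the interior of each $B_\tau$. Let $\chi:\R^d\to[0,1]$ be smooth, supported in $O$ and equal to $1$ near $\Omega_1$, and set $f:=\chi f_0+(1-\chi)\norm{x}^2$.

Fix $\lambda$ and let $b:=\max(1,\lambda)$. As $\nabla\tau$ is parallel to $\nabla\cN$, condition (ii) gives $T\nabla f=T(x)(x-\gamma(\tau))$ on $\Omega_b$. Along a solution in $\Omega_b$,
\[
0<\dot\tau=\frac{\lambda\norm{\nabla\cN}^2}{|\epsilon'(\tau)|}\leq\frac{\tau\,C(\tau)\epsilon(\tau)}{|\epsilon'(\tau)|}.
\]
When $x\in\partial B_{\tau(x)}$, it follows that
\[
\tfrac12\dd{t}\big(\norm{x-\gamma(\tau)}^2-r(\tau)^2\big)\leq-q_\tau(x)+\lambda\norm{\nabla\cN}+(\norm{\gamma'}+|r'|)\dot\tau<0 .
\]
Thus no solution leaves $\Omega_b$. If $\tau$ stayed bounded, the solution would remain forever in a compact set on which $\dot\tau$ has a positive lower bound, which is absurd. Hence $\tau\to\infty$ and $\norm{x}\to\infty$.
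\end{proof}

The proposition applies, for example, to the symplectic Stiefel manifolds and to $\mathrm{SL}(n,\R)$ for $n\geq2$. It completes the characterization.

\begin{thm}[Existence of polynomial landing flows]\label{thm:main}
A closed submanifold $\M$ of $\R^d$, with $\emptyset\neq\M\neq\R^d$, has an almost globally convergent polynomial landing pair if and only if it is a compact algebraic manifold.
\end{thm}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:penalty}, Proposition~\ref{prop:tangent} and Theorem~\ref{thm:manifold}(i). Conversely, if $(\cN,T)$ is a polynomial landing pair, then $h:=(\cN,\nabla\cN)$ satisfies~\eqref{eq:regular}. So $\M$ is an algebraic manifold, with finitely many components. If it is not compact, one of them is unbounded, and Proposition~\ref{prop:diverge} excludes almost global convergence.
\end{proof}

\section{Initial points that work for all objectives}\label{sec:uniform}
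For the flow~\eqref{eq:stiefel}, the matrices of full rank are good initial points for all $f$ and $\lambda$ at once. We now ask whether other manifolds have such a set.

\subsection{Orbits of compact groups}
Let $\mathcal{G}$ be a closed subgroup of $\mathrm{O}(d)$, and let $A_1,\dots,A_q$ be a basis of its Lie algebra. Define
\begin{equation}\label{eq:relative}
T(x):=\sum_{i=1}^q(A_ix)(A_ix)\zz .
\end{equation}
For $\mathrm{O}(n)$ acting on $n\times p$ matrices from the left, with the standard basis of skew-symmetric matrices, this gives the first term of~\eqref{eq:stiefel}. Every orbit of $\mathcal{G}$ is an algebraic manifold: it is algebraic because the invariant polynomials separate the orbits, and nonsingular by homogeneity.

\begin{thm}[Orbits]\label{thm:orbit}
Let $\M$ be an orbit of $\mathcal{G}$. There are a polynomial $\cN$ that forms a landing pair with~\eqref{eq:relative}, and an open set $\mathcal{U}$ with null complement, with the following property. For every $x_0\in\mathcal{U}$, every $f$ with locally Lipschitz gradient and every $\lambda>0$, the solution of~\eqref{eq:system} from $x_0$ is bounded and its $\omega$-limit points belong to $\cC$.
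\end{thm}
\begin{proof}
The main task is to find a $\mathcal{G}$-invariant admissible penalty. After rescaling, $\M$ lies on a centered sphere of radius $\rho\leq1$. Let $s(x):=\dist(x,\M)$, let $\nu$ be the invariant probability measure on $\M$, and consider the usual smoothed minimum
\[
u_\epsilon(x):=-\epsilon\log\int e^{-\norm{x-y}^2/\epsilon}\,\mathrm{d}\nu(y)\geq s(x)^2 .
\]
Write $\mathbb{E}$ and $\Cov$ for the mean and covariance under the probability measure proportional to $e^{-\norm{x-y}^2/\epsilon}\mathrm{d}\nu(y)$. Then
\[
\nabla u_\epsilon=2(x-\mathbb{E}y),\qquad \nabla^2u_\epsilon=2I_d-\tfrac4\epsilon\Cov(y).
\]
At a critical point, the trace of $\Cov(y)$ is $\mathbb{E}\norm{y-x}^2\geq s^2$. The point is thus a strict saddle if $s^2>d\epsilon/2$.

Let $s_0<1$ be so small that $\pi$ is defined and smooth near $\{s\leq s_0\}$. On this tube, the above measure concentrates at $\pi(x)$ as $\epsilon\to0$, uniformly in $x$, so $u_\epsilon\to s^2$ in $C^1$. Interpolate from $s^2$ to $u_\epsilon$ on $\{s_0/2\leq s\leq s_0\}$ with a cutoff that depends only on $s$. For small $\epsilon$, this creates no critical point there. We obtain a smooth invariant function $\cN_0$ such that
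\begin{itemize}
\item $\cN_0=s^2$ near $\M$, and $\cN_0>0$ outside $\M$;
\item all its critical points outside $\M$ are strict saddles;
\item $\ip{\nabla\cN_0(x)}{x}>0$ for $\norm{x}\geq2$.
\end{itemize}

Let $h$ satisfy~\eqref{eq:regular}. We can write $\cN_0=h\zz Bh$ with a smooth matrix $B$. Indeed, this holds locally near $\M$ by Hadamard's lemma, it holds outside $\M$ with $B=\cN_0I_m/\norm{h}^2$, and a partition of unity joins the pieces. Approximate $B$ by a polynomial matrix $\tilde B$ in $C^2$ on $\{\norm{x}\leq4\}$, and let $\cN_1$ be the average of $h\zz\tilde Bh$ over $\mathcal{G}$. For a large integer $j$, set
\[
\cN(x):=\cN_1(x)+\Big(\frac{\norm{x}^2-\rho^2}{8}\Big)^{2j}.
\]
This invariant polynomial vanishes on $\M$ together with its gradient. On $\{\norm{x}\leq2\}$, it is as close to $\cN_0$ in $C^2$ as we wish. Its second derivative along unit normal directions is then at least $1$ in a fixed tube around $\M$, so it has no zero and no critical point in that tube outside $\M$. On the rest of the ball, it is positive and its critical points are strict saddles, since these properties are $C^2$-open on compact sets. Its radial derivative is positive on $\{2\leq\norm{x}\leq4\}$, because that of $\cN_1$ is. On $\{\norm{x}\geq4\}$, the last term dominates $\cN_1$ and its radial derivative when $j$ is large. So $\cN$ is admissible. Invariance gives $\ip{A_ix}{\nabla\cN(x)}=0$, and the vectors $A_ix$ span $\mathrm{T}_x\M$ on $\M$. Thus $(\cN,T)$ is a landing pair.

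Let $\mathcal{U}$ be the set of points from which the solution of $\dot y=-\nabla\cN(y)$ approaches $\M$. It is open, and its complement is null by Proposition~\ref{prop:land} with $S=0$. Given a solution $x$ of~\eqref{eq:system}, define $Q(t)\in\mathcal{G}$ by
\[
\dot Q=-\sum_i\ip{\nabla f(x)}{A_ix}A_iQ,\qquad Q(0)=I_d .
\]
Then $y:=Q\zz x$ satisfies $\dot y=-\lambda\nabla\cN(y)$. If $x(0)\in\mathcal{U}$, it follows that $\cN(x(t))=\cN(y(t))\to0$, and Lemma~\ref{lem:lyapunov} concludes the proof.
\end{proof}

\subsection{A topological obstruction}
Let $\Omega\subset\R^3$ be an open ball from which a tunnel tied in a trefoil knot has been removed. Its fundamental group is the trefoil group, which is not free. Its smoothed boundary is a torus, which becomes an algebraic manifold after a small isotopy \citep{Sei36}. Theorem~\ref{thm:manifold} applies to this torus, but the quantifiers on $f$ and on the initial point cannot be exchanged.

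\begin{thm}[Knotted surfaces]\label{thm:knot}
Let $\M\subset\R^3$ be a compact connected surface such that the bounded component $\Omega$ of its complement has a fundamental group that is not free. For every polynomial landing pair for $\M$ and every $\lambda>0$, there is a nonempty open set $\mathcal{O}\subseteq\Omega$ with the following property. For each $x_0\in\mathcal{O}$, there is a smooth $f$ such that the solution of~\eqref{eq:system} from $x_0$ stays at a positive distance from $\M$.
\end{thm}
\begin{proof}
Let $V:=\lambda\nabla\cN$, and let $\varphi_t$ be the flow of $-V$ on $\overline\Omega$. It is defined for all $t\in\R$, since $V=0$ on $\M$. Let
\[
\Sigma:=\{x\in\Omega:\cN(\varphi_t(x))\not\to0\text{ as }t\to\infty\}.
\]
This set is invariant and contains the maximizers of $\cN$ on $\overline\Omega$. It is compact, because $\cN$ has no critical point in $\Omega$ near $\M$. We compare it with the set where the objective cannot move a solution in all directions.

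(i) \emph{An algebraic subset of $\Sigma$.} For $x\in\Omega$, let $W(x)$ be the span of $V(x)$ and of the columns of
\[
\D\varphi_t(x)^{-1}T(\varphi_t(x)),\qquad t\in\R,
\]
and let $Y:=\{x\in\Omega:W(x)\neq\R^3\}$. Since $\D\varphi_t(x)$ maps $W(x)$ onto $W(\varphi_t(x))$, the set $Y$ is invariant.

The above matrix is analytic in $t$. The span is therefore unchanged if $t$ is restricted to an open interval, or if the matrix is replaced by its derivatives of all orders at $t=0$. Up to sign, the columns of these derivatives are iterated Lie brackets of $V$ with the columns of $T$, and so they are polynomial in $x$. Hence $Y$ is the intersection of $\Omega$ with an algebraic set.

At points of $\Omega$ near $\M$, the matrix $T$ has rank $2$, and $V$ is nonzero and orthogonal to its range. So $Y$ stays away from $\M$. It follows that $Y$ is a compact union of connected components of an algebraic set, and that $Y\subseteq\Sigma$.

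Moreover, $Y$ contains every zero $x\in\Omega$ of $V$. Indeed, differentiating $T\nabla\cN=0$ at $x$ gives $\nabla^2\cN(x)T(x)=0$, whence $W(x)=\range T(x)$. This is a proper subspace, since the polynomial $\det T$ vanishes wherever $\nabla\cN\neq0$, hence everywhere.

(ii) \emph{The inclusion is strict.} Suppose that $Y=\Sigma$. Triangulate $\Sigma$, and let $j$ be its dimension. By the theorem of \citet{Sul71}, the link of every point of a real algebraic set has even Euler characteristic. Applied to an interior point of a $(j-1)$-simplex, it shows that this simplex is a face of an even number of $j$-simplices. The sum of all the $j$-simplices is thus a cycle modulo~$2$, and $H_j(\Sigma;\mathbb{Z}/2)\neq0$.

Let $U\subseteq\Omega$ be an open neighborhood of $\Sigma$ that deformation retracts onto it. By Dini's theorem, $\cN\circ\varphi_t\to0$ uniformly on $\overline\Omega\setminus U$. Therefore
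\begin{equation}\label{eq:absorb}
\text{every compact }K\subset\Omega\text{ satisfies }\varphi_{-t}(K)\subseteq U\text{ for large }t .
\end{equation}
If a cycle of $\Sigma$ bounds in $\Omega$, then its image under $\varphi_{-t}$ bounds in $U$ for large $t$, hence in $\Sigma$. As $\varphi_{-t}$ is a homeomorphism of $\Sigma$, the cycle itself bounds in $\Sigma$. Thus $H_j(\Omega;\mathbb{Z}/2)\neq0$. Since $\M$ is connected, Alexander duality shows that the homology of $\Omega$ vanishes in degrees $2$ and $3$. So $j\leq1$, and the components of $U$ have free fundamental groups.

Now let $K$ be a compact deformation retract of $\Omega$. The map $\varphi_{-t}:K\to\Omega$ is homotopic to the inclusion, so it induces an isomorphism of fundamental groups. By~\eqref{eq:absorb}, it factors through a component of $U$ for large $t$. The fundamental group of $\Omega$ then embeds in a free group, so it is free. This is a contradiction.

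(iii) \emph{Steering into $\Sigma$.} We finish with the standard linear test for accessibility. Take $z\in\Sigma\setminus Y$ and write $z_t:=\varphi_{-t}(z)$. By (i), $V(z)\neq0$, so $\cN(z_t)$ increases strictly with $t$. There are $t_1,t_2\in(0,1)$ and $v_1,v_2\in\R^3$ such that $V(z)$ and the two vectors $\D\varphi_{-t_i}(z)^{-1}T(z_{t_i})v_i$ form a basis. Let $b_i\geq0$ be a smooth bump function concentrated near $\cN(z_{t_i})$ and supported in $(\cN(z),\infty)$, with $\int_0^1b_i(\cN(z_t))\,\mathrm{d}t=1$. For $u\in\R^2$, set
\[
f_u(x):=\sum_{i=1}^2u_i\,b_i(\cN(x))\ip{v_i}{x}.
\]
By condition (ii) of Definition~\ref{def:pair}, the landing field of $f_u$ is $V+\sum_iu_ib_i(\cN)Tv_i$.

Let $\Psi(u,t)$ be the position at time $-t$ of the corresponding solution through $z$. At $(u,t)=(0,1)$, variation of constants gives
\[
\partial_t\Psi=\D\varphi_{-1}(z)V(z),\qquad
\partial_{u_i}\Psi=\D\varphi_{-1}(z)\int_0^1b_i(\cN(z_t))\,\D\varphi_{-t}(z)^{-1}T(z_t)v_i\,\mathrm{d}t .
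\]
These three vectors are independent if the bumps are narrow enough. So $\Psi$ maps a neighborhood of $(0,1)$ onto an open set $\mathcal{O}\subseteq\Omega$. From $x_0=\Psi(u,t)$, the solution for $f_u$ reaches $z$ at time $t$. Afterwards $\cN\leq\cN(z)$, so the bumps vanish, and the solution follows $\varphi$ inside $\Sigma$ forever.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that almost globally convergent polynomial landing pairs exist exactly on the compact algebraic manifolds. For the pairs that we construct, the Euler scheme with a small step inherits the convergence of the flow. A related polynomial flow reaches feasible approximate KKT points on every compact algebraic set, from almost every initial point. The exceptional null set can be made independent of the objective on orbits of compact orthogonal groups, but not on all compact algebraic manifolds. Two questions remain open: to bound the exponent $k$ and the landing time in terms of the conditioning of $h$, and to characterize the manifolds on which one null set contains the bad initial points of all objectives.

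\end{document}
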